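# EXACT GENERATION OF MULTIVARIATE KOLMOGOROV–SMIRNOV STATISTICS AND OF THEIR LIMIT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

In any fixed dimension, and for any copula that can be evaluated, the limit distribution of the Kolmogorov–Smirnov statistic is generated exactly, in expected time bounded by a function of the dimension alone. If one can also sample from the copula restricted to a box, the statistic for $n$ observations is generated exactly in expected time polynomial in $\log n$. If in addition one coordinate is independent of the others, as for the star discrepancy of $n$ uniform points, the expected time is bounded uniformly in $n$. Time is counted in operations on real numbers. The copula need not have a density.

*Key Words and Phrases:* random variate generation; series method; multivariate Kolmogorov–Smirnov statistic; pinned Brownian sheet; star discrepancy.

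## 1. INTRODUCTION

Let $\mu$ be a distribution on $\mathbb R^d$ with continuous distribution function $F$, and let $F_n$ be the empirical distribution function of $n$ independent observations from $\mu$. We wish to generate

$$K_n=\sqrt n\,\sup_x|F_n(x)-F(x)|.$$

We also wish to generate its limit in law, $K_\infty=\sup_x|Z(x)|$, where $Z$ is the continuous centered Gaussian field with covariance $F(x\wedge y)-F(x)F(y)$ (Dudley (1966)). These laws depend only on the copula of $\mu$, so we take $\mu$ on $[0,1]^d$ with uniform marginals. Assume that each of the following costs one unit of time:

(i) real arithmetic, comparison, integer part, exp, log, and the generation of a uniform, normal or binomial variate;

(ii) an evaluation of $F$;

(iii) for finite $n$ only, a draw from $\mu$ conditioned on a box of positive mass.

Normal and binomial variates have generators with uniformly bounded expected time (Devroye (1986)), so treating them as primitives changes expected times only by a constant factor. Write $|T|_p=(ET^p)^{1/p}$.

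**Theorem.** *Fix $d$. Under (i)–(iii) there are exact generators whose running times $T$ satisfy the following bounds for all $p\ge1$. Here $C$ depends only on $d$, and $C_p$ only on $d$ and $p$.*

*(a) For every copula and every finite $n$, $K_n$ is generated with $|T|_p\le C_p(1+\log n)^C$.*

*(b) For every copula, $K_\infty$ is generated with $|T|_p\le C_p$. Assumption (iii) is not used.*

*(c) If one coordinate is independent of the others, $K_n$ is generated with $|T|_p\le C_p$ for every $n$.*

For $d=1$, Devroye (1981) generated $K_\infty$ by the series method, which decides a rejection test from converging bounds on the density; see also Onorati and Liseo (2022). His bounds come from theta series. For $d\ge2$ no such formula is known outside degenerate cases, even for uniform $\mu$. For tail asymptotics, see Bai and Kalaj (2018).

The direct method for $K_n$ draws $n$ points and then solves an optimization problem. For the latter, see the $O(n^{1+d/2})$ star discrepancy algorithm of Dobkin, Eppstein and Mitchell (1996) and the approximations of Jacobs, Namjoo and Phillips (2025). In the nondegenerate multivariate case we know of no published exact generator for $K_\infty$, and of none for $K_n$ with sublinear time.

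Our generators have three parts. Algorithm M1 searches for the maximum while generating very little of the field. It follows the adaptive approximations of the Brownian maximum by Calvin, Hefter and Herzwurm (2017) and Grill, Valko and Munos (2018). The main new estimate, in Section 3, shows that such a search has polylogarithmic cost for every copula.

Algorithm M2 removes the small probability that the search is wrong. It combines a test on the conditional mean with the union sampling rule of Karp, Luby and Madras (1989), used as in the record-breaker methods of Blanchet, Chen and Dong (2017) and Liu, Blanchet, Dieker and Mikosch (2019).

Algorithm M3 is a series method whose bounds come from convexity. It borrows the randomly shifted lattice of Wilson (2000), and the device of conditioning on all but one direction (see Davydov, Lifshits and Smorodina (1998)).

## 2. THE SEARCH ALGORITHM

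**Notation.** In Sections 2–5, $\mu$ may be any law on $[0,1]^d$ whose marginals have densities at most 2. Constants $C,c>0$ depend only on $d$ and may change from line to line.

Put $A_x=[0,x]$. For finite $n$, let $N(A)$ count the observations in $A$ and let $Z(A)=(N(A)-n\mu(A))/\sqrt n$. For $n=\infty$, let $Z(A)$ be the corresponding Gaussian bridge, and read $1/n$ as 0. We write $Z(x)$ for $Z(A_x)$, and do the same for other set functions.

Let $L_n=\lfloor\log_2n\rfloor$ and $L_\infty=\infty$. We work at an integer *resolution* $L$ with $L_0\le L\le L_n$, where $L_0\ge6$ is a large constant. The finitely many $n$ with $L_n<L_0$ are handled directly. Put $\epsilon=2^{-L}\ge1/n$ and $\Pi_j=2^{-j}\mathbb Z^d\cap[0,1]^d$. An event holds *with high probability* (whp) if its complement has probability at most $Ce^{-cL^2}$. This property survives the intersection of $2^{CL}$ events.

For a box $Q=[a,b]$, define

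$$w(Q)=F(b)-F(a),\qquad w_i(Q)=\mu\{y\le b:\ y_i>a_i\},\qquad s(Q)=\sqrt{w(Q)+\epsilon}.$$

Then $w\le\sum_iw_i$. Call $Q$ *narrow* if every $w_i(Q)\le2\epsilon$. We use the seminorm

$$\|f\|=\sup_{a\le b}|f(b)-f(a)|/s([a,b]).$$

**States.** A *grid* is a product of partitions of the axes into dyadic intervals. A box is *light* if its mass is at most $4/n$, and *heavy* otherwise. A *state* consists of a grid, the values $Z(Q)$ for its cells, and, for finite $n$, the positions of the observations in light cells.

Given a state with $n$ finite, the hidden observations are independent, and $N(Q)$ of them have law $\mu(\cdot|Q)$ in each heavy cell $Q$. For all $n\le\infty$, the conditional mean of $Z(A)$ is

$$m(A)=\sum_{Q\text{ heavy}}Z(Q)\mu(A|Q)+\sum_{Q\text{ light}}Z(A\cap Q).\tag1$$

The residual $R=Z-m$ vanishes at the vertices of the grid. For $n=\infty$ it is conditionally Gaussian, with $\operatorname{Var}R(A)\le\mu(A)$.

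A *cut* halves one interval of one axis. It requires one binomial or normal variate for each heavy cell that it divides, and uses (iii) for cells that become light. By induction, the conditional laws just described remain valid when cuts are chosen adaptively. In the analysis we may therefore regard $Z$ as drawn in advance and looked up when needed.

Call a state *balanced* if $|Z(Q)|\le L^2\sqrt{\mu(Q)+1/n}$ for all its cells. For finite $n$ this gives $N(Q)\le4L^2n\mu(Q)$ in heavy cells and $N(Q)\le4L^2$ in light cells. Since $e^u-1-u\le u^2$ for $|u|\le1$, we have, for $|\theta|\le\sqrt n$,

$$Ee^{\theta Z(A)}\le e^{\theta^2\mu(A)},\qquad E(e^{\theta R(A)}\mid\text{state})\le e^{4L^2\theta^2\mu(A)},\tag2$$

the second inequality holding in balanced states. Both also hold for $n=\infty$.

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $f$ be $Z$, or the residual of a balanced state, and let $\gamma\ge1$. If*

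$$|f(y)-f(x)|\le\gamma j^2\sqrt{F(y)-F(x)+2^{-j}}\tag3$$

*for all integers $L\le j\le L_n$ and all $x\le y$ in $\Pi_j$, then $\|f\|\le C_0\gamma L^2$. Moreover,*

$$E(\|Z\|-C_0L^2)^+\le Ce^{-L^2/2}.\tag4$$

*Whp, $\|Z\|\le C_0L^2$ and all states with vertices in $\Pi_L$ are balanced.*

**Proof.** Let $x^{(j)}$ be $x$ rounded down to $\Pi_j$. By (3), $|f(x^{(j)})-f(x^{(j-1)})|\le C\gamma j^22^{-j/2}$. For $n=\infty$, $f(x^{(j)})\to f(x)$ by continuity.

For finite $n$, let $[a,b]$ be a cell of $\Pi_{L_n}$ containing $x$. The function $f$ is a scaled count minus its mean. Both are nondecreasing, and the mean varies by at most $CL^2/\sqrt n$ on this cell. Hence $f(x)$ lies between $f(a)-CL^2\sqrt\epsilon$ and $f(b)+CL^2\sqrt\epsilon$.

In both cases, summation gives $|f(x)-f(x^{(L)})|\le C\gamma L^2\sqrt\epsilon$. Applying (3) to $x^{(L)}\le y^{(L)}$ proves the first statement.

By (2) and Chernoff's bound, (3) fails for $Z$ with probability at most

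$$\sum_{j\ge L}2(2^j+1)^{2d}e^{1-\gamma j^2}\le e^{-\gamma L^2/2}.$$

Taking $\gamma=1$ bounds $\|Z\|$ whp, and integrating over $\gamma$ gives (4). Likewise, each of the at most $2^{CL}$ boxes with corners in $\Pi_L$ violates the balance condition with probability at most $2e^{1-L^2}$. ∎

**The search.** For later use we allow a drift. Fix $\phi(x)=\int_{A_x}h\,d\mu$, computable in bounded time, where $\int h^2d\mu\le16$, and where $|h|\le4$ if $n$ is finite. For $|t|\le2$, put

$$z_t=Z+t\phi,\qquad M_t=\sup_x|z_t(x)|,\qquad u(Q)=|z_t(b)|+L^4s(Q)\quad\text{for }Q=[a,b].$$

By the Cauchy–Schwarz inequality, $\|t\phi\|\le8$. For finite $n$,

$$z_t(x)=n^{-1/2}N(A_x)-\int_{A_x}(\sqrt n-th)\,d\mu,\qquad 0\le\sqrt n-th\le2\sqrt n.\tag5$$

**Algorithm M1 (Search).** Start from any state with vertices in $\Pi_L$.

1.1 Let $Y$ be the largest value of $|z_t|$ at a vertex. Among the cells that are not narrow, find one, $Q$, with largest $u(Q)$. If there is none, or if $u(Q)\le Y$, go to 1.3.

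1.2 Choose $i$ maximizing $w_i(Q)$. Make the cut that halves side $i$ of $Q$, and go to 1.1.

1.3 For every cell $Q$, record the *claim* that $|z_t|\le u(Q)$ on $Q$.

1.4 If $L<L_n$, exit with the interval $[Y,\ Y+L^4\sqrt{(2d+1)\epsilon}\,]$. If $L=L_n$, exit with the larger of $Y$ and the supremum of $|z_t|$ over the narrow cells.

A side with $w_i>2\epsilon$ is longer than $\epsilon$, so all vertices stay in $\Pi_L$. If the claims are true, the answer contains $M_t$ when $L<L_n$ and equals $M_t$ when $L=L_n$.

The supremum in step 1.4 can be computed. When $L=L_n$ and $[a,b]$ is narrow, all cells in $A_b\setminus A_a$ are light, so their observations are known. The coordinates of these observations divide $[a,b]$ into boxes on which $N(A_x)$ is constant. By (5), only the two extreme corners of each such box need be examined.

## 3. ANALYSIS OF ALGORITHM M1

Call $M_t-|z_t(x)|$ the *deficit* of $x$. For singular $\mu$, there may be very many lattice points of small deficit. We show that they can all be moved to a few points while $F$ changes very little.

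**Lemma 2.** *Whp the following holds for all $|t|\le2$, all $\delta\ge\sqrt\epsilon$ and all coordinates $i$. There is a set $\Sigma$ of at most $L^3+2$ multiples of $\epsilon$ such that every $x\in\Pi_L$ of deficit at most $\delta$ can have its $i$th coordinate raised to a value in $\Sigma$, with an increase in $F$ of at most $C\delta^2$.*

**Proof.** It suffices to treat $\delta=2^k\sqrt\epsilon$, $k\ge0$. Let $C_1$ be a large constant. Write $x=(s,x')$, where $s$ is coordinate $i$. *Mark* a dyadic interval $I=(l,r]$ if some $(s,x')\in\Pi_L$ of deficit at most $\delta$ satisfies

$$s\in I,\qquad v:=F(r,x')-F(s,x')>C_1\delta^2.\tag6$$

Let $\Sigma$ consist of 0, 1 and the midpoints of the marked intervals.

Given $(s,x')$ of deficit at most $\delta$, let $r_j$ be $s$ rounded up to a multiple of $2^{-j}$, so that $r_L=s$. Take the least $j$ with $F(r_j,x')-F(s,x')\le C_1\delta^2$. If $j=0$, then $r_j\in\{0,1\}$. Otherwise the interval of length $2^{1-j}$ containing $s$ is marked, and $r_j$ is its midpoint. Thus $r_j\in\Sigma$. Marked intervals have at most $L$ possible lengths, so it remains to show that whp fewer than $L^2$ of each length are marked.

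We first pass to independent increments. For $n=\infty$, let $W=Z+W(\mathbf1)F$, with $W(\mathbf1)$ an independent standard normal variate. For finite $n$, extend the sample to an infinite sequence, and define $W$ like $Z$ but counting an independent Poisson$(n)$ number of its terms. In both cases $W$ has independent values on disjoint sets, $W(\mathbf1)$ is independent of $Z$, and

$$\sup|W-Z|\le|W(\mathbf1)|,\qquad P(|W(\mathbf1)|\le\sqrt\epsilon)\ge c\sqrt\epsilon.\tag7$$

For finite $n$ the last bound follows from Stirling's formula.

Fix $t,\delta,i$, a length and a number $u_0$, and put $f=W+t\phi$. Let $\mathcal E$ be the event that $|f|\le u_0+7\delta$ on $\Pi_L$, while at least $L^2$ intervals of this length admit a lattice point satisfying (6) and $|f(s,x')|\ge u_0-7\delta$.

Ignore the intervals with $\int_{\{y_i\in I\}}h^2d\mu>1/16$, of which there are at most 256. Expose $W$ in increasing order of coordinate $i$. In each remaining interval, stop at the first $s$ for which such a point exists, and choose one $x'$.

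The increment $W(r,x')-W(s,x')$ is independent of the past and has variance $v$. It is normal, or a centered and scaled Poisson variate with parameter $nv\ge C_1$. For large $C_1$ it therefore exceeds $\sqrt v$, in the direction of the sign of $f(s,x')$, with probability at least $1/10$. The drift changes by at most $\sqrt v/2$. So with conditional probability at least $1/10$,

$$|f(r,x')|\ge u_0-7\delta+\sqrt v/2>u_0+7\delta.$$

The outcome is known before the next interval begins. Hence $P(\mathcal E)\le(9/10)^{L^2-256}$.

Now suppose that $\|Z\|\le C_0L^2$ and that, for some $t,\delta,i$, at least $L^2$ intervals of one length are marked. Then $\delta\le1$ and $M_t\le CL^2$. Round $t$ and $M_t$ toward zero to multiples $t'$ and $u_0$ of $\sqrt\epsilon$. If also $|W(\mathbf1)|\le\sqrt\epsilon$, then $\sup|W+t'\phi-z_t|\le5\sqrt\epsilon$, and the event $\mathcal E$ for $t'$ and $u_0$ occurs. There are at most $2^{CL}$ such events. By independence and (7), our supposition has probability at most $C\epsilon^{-1/2}2^{CL}(9/10)^{L^2}$. Lemma 1 completes the proof. ∎

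**Lemma 3.** *Whp, for all $|t|\le2$ and all starting grids with vertices in $\Pi_L$, Algorithm M1 makes at most $L^C$ cuts.*

**Proof.** Assume the conclusion of Lemma 2 and $\|Z\|\le C_0L^2$. Fix $t$. Then $\|z_t\|\le CL^2\le L^4$.

For $\eta\ge\epsilon$ a power of 2, put $\delta_k=L^{5+3k}\sqrt\eta$. Start with $x\in\Pi_L$ of deficit at most $\delta_0$, and raise its coordinates in turn, using Lemma 2 with $\delta_{i-1}$ for coordinate $i$. After move $i$ the deficit is at most

$$\delta_{i-1}+CL^2\sqrt{C\delta_{i-1}^2+\epsilon}\le\delta_i,$$

so the next move is possible. We obtain a product set $\Omega_\eta$ of at most $(L^3+2)^d$ points such that every such $x$ has

$$y\in\Omega_\eta\quad\text{with}\quad y\ge x,\qquad F(y)-F(x)\le L^C\eta.\tag8$$

Suppose that step 1.2 halves side $i$ of $Q=[a,b]$, with $\eta<w_i(Q)\le2\eta$. Then $s(Q)\le C\sqrt\eta$. Some cell $Q'$ has $u(Q')\ge M_t$. If $Q'$ is not narrow, then $u(Q)\ge M_t$. If it is narrow, then $u(Q)>Y\ge M_t-CL^4\sqrt\epsilon$. In either case, the point $x$ obtained from $b$ by lowering $b_i$ to $a_i$ has deficit at most $CL^4\sqrt\eta\le\delta_0$. Associate with the cut a point $y$ as in (8).

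Consider all cuts with the same $i$, $\eta$, $y$ and side length. Their intervals do not overlap, and all have $a_i\le y_i$. At most one has $b_i>y_i$. For the others, the sets $\{v\le b:\ v_i>a_i\}$ are disjoint and have mass greater than $\eta$. They all lie in $A_y\setminus A_x$, where $x$ belongs to the leftmost cut. By (8), there are at most $L^C$ of them. Summing over $i$, $\eta$, $y$ and the length proves the lemma. ∎

## 4. CONFIRMING THE SEARCH

The claims of M1 are true whp, but an exact generator must also account for the runs in which they are false. We control $m$ by a computation that exposes nothing further. We then decide whether $R$ is unusually large, almost always without generating it.

**The mean.** Consider a balanced state with $q$ cells, and put $m_t=m+t\phi$ and $H=12qL^2$. In (1), a heavy cell contributes at most $2L^2\sqrt{\mu(A)}$ in absolute value, and a light cell at most $4L^2/\sqrt n$. Hence

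$$|m_t(y)-m_t(x)|\le H\sqrt{F(y)-F(x)+1/n},\qquad x\le y.\tag9$$

Let $Q=[a,b]$ be the box of a claim, made on this grid or on a coarser one. Put $w'=s(Q)^2/H^2$. On each side $i$ of $Q$, repeatedly halve every interval $I$ with $\mu\{y\le b:y_i\in I\}>w'/d$. At most $dH^2$ intervals of any one length are halved, and there are $O(L+\log H)$ lengths. The resulting *test grid* has cells with $w\le w'$, and

$$\sup_Q|m_t|\le\max_{\text{test vertices}}|m_t|+2s(Q).\tag{10}$$

If $w'\ge1/n$, this follows from (9). Otherwise take conditional means in (5). The first term is nondecreasing, and the second varies by at most $2\sqrt n\,w'\le2s(Q)$ on a test cell.

**The residual.** For each *level* $j$ with $L\le j\le L_n$, each pair $x\le y$ in $\Pi_j$ and each sign, put

$$S=\pm\frac{R(y)-R(x)}{2L\sqrt{F(y)-F(x)+2^{-j}}}.$$

Call $\{S>j^2\}$ a *bad event*. List the bad events in order of level. By (2), $G=E(e^S\mid\text{state})\le e$.

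The law with density $e^S/G$ relative to the conditional law is easy to sample on the cells of $\Pi_j$. For finite $n$, the counts within each heavy cell are multinomial with reweighted probabilities. For $n=\infty$, it is a Gaussian law with shifted mean. In both cases $G$ is explicit.

Let $J=\lfloor\sqrt{-2\log U}\rfloor$, with $U$ uniform. Let $\pi_j$ be $P(J=j)$ divided by the number of bad events of level $j$. Since $P(J\ge j)=e^{-j^2/2}$, we have $\pi_j\ge e^{1-j^2}$ for $j\ge L_0$.

**Algorithm M2 (Confirmation).**

2.1 If the state is not balanced, fail.

2.2 For each claim, form its test grid. If $|m_t|>|z_t(b)|+(L^4/2-2)s(Q)$ at a test vertex, fail.

2.3 Generate $J$. If $J<L$ or $J>L_n$, confirm.

2.4 Choose a bad event of level $J$ uniformly. Generate tentative values of $Z$ on the cells of $\Pi_J$ from the corresponding law with density $e^S/G$.

2.5 If the chosen event is the first one in the list to occur, then with probability $Ge^{-S}/\pi_J$ keep these values, complete them to a state, and fail. In every other case, discard them and confirm.

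The probability in step 2.5 is at most 1, because $S>J^2$ there. Steps 2.1–2.3 take time polynomial in $L$, the size of the state and the number of claims. Steps 2.4 and 2.5 cost at most a further factor $2^{CJ}$.

**Lemma 4.** *Algorithm M2 can be coupled with $Z$ so that:*

*(i) if it confirms, all claims are true;*

*(ii) if it fails, the conditional law of $Z$ given the run so far is the one attached to the current state in Section 2;*

*(iii) the probability that a given call at resolution $L$ is made and fails is at most $Ce^{-cL^2}$.*

**Proof.** Let $P'$ be the conditional law at step 2.3. Consider an outcome $o$ on $\Pi_j$ whose first bad event has level $j$. It is kept with probability

$$\pi_j\cdot\frac{e^S}{G}P'(do)\cdot\frac{Ge^{-S}}{\pi_j}=P'(do).$$

So steps 2.3–2.5 give the same distribution of results as the following procedure. Inspect $Z$. Confirm if no bad event occurs, and otherwise expose $\Pi_j$, where $j$ is the level of the first one. Use this as the coupling.

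The identity of the first bad event is determined by the values then exposed. Steps 2.1 and 2.2 expose nothing. This proves (ii).

If no bad event occurs, Lemma 1 with $\gamma=2L$ gives $\|R\|\le2C_0L^3\le L^4/2$. As $R(b)=0$, we get $|R|\le L^4s(Q)/2$ on the box of every claim. Together with step 2.2 and (10), this proves (i).

On the event that the call is made, $m$ is the conditional mean of $Z$ given the run so far. Jensen's inequality, (4) and Markov's inequality show that the call is made with $\|m\|>C_0L^2+1$ with probability at most $Ce^{-L^2/2}$. Otherwise step 2.2 does not fail, since $m_t(b)=z_t(b)$. Step 2.1 is covered by Lemma 1, and $P(J\ge L)=e^{-L^2/2}$. This proves (iii). ∎

After a confirmation the conditional law of $Z$ is complicated. This causes no difficulty, because our generators always stop at that point.

**Proof of part (a).** Take $L=L_n$ and $\phi=0$. Run M1 from the trivial grid, and then M2. If M2 confirms, exit with the answer of M1. If it fails, generate the hidden observations and compute $K_n$ directly. By Lemma 4, the output equals $K_n$ under the coupling. By Lemmas 1, 3 and 4, the time is at most $L^C$ whp. It is always at most $n^C$. Hence $|T|_p\le L^C+Cn^Ce^{-cL^2/p}\le C_pL^C$. ∎

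## 5. THE SERIES METHOD FOR A CONVEX FUNCTION

To prove (b) and (c) we must exit with an exact variate while the supremum is known only approximately. We allow a preliminary randomization to determine $\mu$ and $\phi$, and apply Sections 2–4 conditionally on it. Suppose that $|\phi|\le1$ and that there are a random variable $\xi$ and a $\sigma$-field $\mathcal S$ with the following properties.

(A) The function $\kappa(t)=\sup_x|Z(x)+(t-\xi)\phi(x)|$ is $\mathcal S$-measurable. For finite $n$ it is piecewise linear, with at most $n^C$ pieces, on a fixed interval containing $[\xi-2,\xi+2]$.

(B) Given $\mathcal S$, $\xi$ has a unimodal density $g$, and $E\sup g\le C$. Both $\xi$ and ratios of values of $g$ are computable in bounded time from the preliminary randomization and the state on $\Pi_{L_0}$.

(C) $P(|\kappa'(\xi)|<\delta)\le C\delta^c$ for all positive $\delta\ge1/n$.

The function $\kappa$ is convex and 1-Lipschitz, and $\kappa(\xi)=K_n$. By (B), it is almost surely differentiable at $\xi$.

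For a dyadic interval $I$, let $D^-(I)$ and $D^+(I)$ be the slopes of the chords of $\kappa$ over the intervals of equal length immediately to its left and right. They bound $\kappa'$ on $I$, and they tighten when $I$ is halved. They take the place of the partial sums in the series method.

We first state the algorithm as if $\kappa$ were known. The variates $V,V_0,V_1,V_2$ are uniform on $(0,1)$.

**Algorithm M3 (The Convex Series Method).**

3.1 Generate $V$, and $\lambda$ uniform on $(1/4,1/3)$. Examine the dyadic intervals $I=[a,b]$ containing $\xi$, of lengths $1,1/2,\ldots$, until

$$\min(g(a),g(b))>Vg(\xi)\quad\text{and}\quad D^+(I)-D^-(I)\le\lambda(|D^+(I)|+|D^-(I)|).$$

If both slopes are zero, exit with $\kappa(a)$.

3.2 Put $\sigma=\min|D^\pm(I)|$ and $[\alpha,\beta]=\kappa(I)$. Generate $V_0$, and define $\ell$ by $\log_2\ell=V_0+\lceil\log_2(\beta-\alpha)-V_0\rceil$.

3.3 Generate $V_1,V_2$. Put $X=\ell(V_1+\lceil\alpha/\ell-V_1\rceil)$ and $I'=I$. If $X>\beta$, repeat 3.3.

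3.4 Replace $I'$ by the half whose image contains $X$. If $V_2\max|D^\pm(I')|<\sigma$, exit with $X$. If $V_2\min|D^\pm(I')|>\sigma$, go to 3.3. Otherwise repeat 3.4.

Only values of $\kappa$ in $[\xi-2,\xi+2]$ are used. Note that $X$ depends on $\kappa$ only through comparisons and integer parts.

**Lemma 5.** *(i) Algorithm M3 halts almost surely, and its output is distributed as $K_n$.*

*(ii) Except with probability $Ce^{-cL}$, it takes at most $L^5$ steps, and interval arithmetic determines its course and its exact output from any enclosures of the values of $\kappa$ of length at most $L^4\sqrt{(2d+1)\epsilon}$.*

*(iii) For finite $n$ and $r\ge L_n^2$, it takes more than $3r^2$ steps with probability at most $Ce^{-cr}$.*

**Proof.** Consider step 3.1 at length $2^{-j}$, conditionally on $\mathcal S$. The total variation of $g$ is $2\sup g$, so the first condition fails with probability at most $2^{1-j}\sup g$. The sum of $D^+-D^-$ over all intervals of this length telescopes and is at most 4. Thus, unconditionally,

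$$P(\text{first condition fails})\le C2^{-j},\qquad E(D^+-D^-)\le C2^{-j}.\tag{11}$$

Also $|D^+|+|D^-|\ge|\kappa'(\xi)|$. For $n=\infty$, (C) now shows that step 3.1 ends. For finite $n$, (A) and (B) give $D^+=D^-$ except with probability $Cn^C2^{-j}$, with the same conclusion.

Given $\mathcal S$, $\lambda$ and the height $Vg(\xi)$, the variable $\xi$ is uniform on the set where $g$ exceeds that height. The intervals that step 3.1 can select lie in this set and do not overlap. So, given $I$ as well, $\xi$ is uniform on $I$.

If both slopes vanish, $\kappa$ is constant on $I$ and the output is $K_n$. Otherwise they have the same sign, and $\sigma\le|\kappa'|\le2\sigma$ on $I$. We have $\beta-\alpha\le\ell<2(\beta-\alpha)$, and $X$ is uniform on $[\alpha,\alpha+\ell)$. Step 3.4 decides whether

$$V_2<\sigma/|\kappa'(\kappa^{-1}(X))|.$$

The right side is proportional to the conditional density of $\kappa(\xi)$. Each trial is accepted with probability at least $1/4$.

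After $j$ halvings, each possible $I'$ has probability at most $2^{1-j}$. Given $I'$, the test is undecided with probability at most $(D^+(I')-D^-(I'))/\sigma$, and these ratios sum to at most 2. So a trial needs more than $j$ halvings with probability at most $4\cdot2^{-j}$. This proves (i) and (iii).

For (ii), put $r=\lfloor L/14\rfloor$. By (C), (11) and the preceding bounds, except with probability $Ce^{-cr}$ all of the following hold: $|\kappa'(\xi)|\ge2^{-r}$, $|I|\ge2^{-2r}$, there are at most $3r$ trials, and each needs at most $r$ halvings. Then $\sigma\ge2^{-r-1}$ and $\beta-\alpha\ge2^{-3r-1}$.

The sign of $\kappa'$ on $I$ is then clear from the enclosures. The other decisions that involve $\kappa$ compare:

- $\lambda$ with $(D^+-D^-)/(|D^+|+|D^-|)$;
- $V_0$ with $\log_2(\beta-\alpha)$, modulo 1;
- $V_1$ with $\kappa(v)/\ell$, modulo 1, where $v$ is one of $2^r+1$ equally spaced points of $I$;
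- $V_2$ with $\sigma/|D^\pm(I')|$.

Each uniform variate is independent of the numbers with which it may be compared. Hence all gaps exceed $2^{-2r}$, except with probability $Cr2^{-r}$. The enclosures have length at most $CL^42^{-7r}$, and they determine the compared numbers to within $C2^{4r}\cdot L^42^{-7r}$. This is smaller than the gaps for large $L$. Bounded values of $L$ are absorbed in the constant in (ii). ∎

**Algorithm M4 (The Generator).**

4.1 Carry out the preliminary randomization, generate the state on $\Pi_{L_0}$, and set $L=L_0$. The uniform variates of M3 will be generated when first needed, stored, and reused in every pass.

4.2 (Pass $L$.) Run M3 in interval arithmetic, obtaining each value $\kappa(t)=M_{t-\xi}$ from M1. If an operation or decision is undetermined, or if $L^5$ steps are exceeded, go to 4.4.

4.3 Apply M2 to all claims of this pass. If it confirms, exit with the output of step 4.2.

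4.4 If $L<L_n$, replace $L$ by $L+1$, or by $\max(L+1,J)$ if step 2.5 kept its values. Retain the state and go to 4.2.

4.5 Generate all hidden observations. Run M3 with directly computed values of $\kappa$, and exit with its output.

**Lemma 6.** *Under (A)–(C), Algorithm M4 generates $K_n$ exactly, with $|T|_p\le C_p$.*

**Proof.** By Lemma 4, the whole run can be coupled with a single field $Z$. Whenever M4 exits, its output is that of M3 with the true $\kappa$ and the stored variates. So exactness follows from Lemma 5(i) once the time is shown to be finite.

For any given $Z$ with $\|Z\|\le C_0L^2$, all claims at resolution $L$ are true. By Lemmas 1, 4 and 5(ii), pass $L$ is therefore run without success with probability at most $Ce^{-cL}$. A pass $L>L_0$ is run only if pass $L-1$ was unsuccessful or an earlier pass drew $J=L$. Hence

$$P(\text{pass }L\text{ is run})\le Ce^{-cL}.\tag{12}$$

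Let $\Gamma_L$ be the number of cuts made in pass $L$, plus $2^J$ if step 2.4 is reached, and let $\Gamma_L=0$ if the pass is not run. By Lemma 3, $\Gamma_L\le L^C$ whp. Always $\Gamma_L\le C2^{\max(L,J)}$. The Cauchy–Schwarz inequality gives $|\Gamma_L|_p\le C_pL^C$.

To count exposed observations, let $N^*$ be the supremum of $N(Q)/j$ over $j\ge1$ and light boxes $Q$ with corners in $\Pi_j$. Put $N^*=0$ if $n=\infty$. Since $Ee^{N(Q)}\le e^7$ for a light box, a union bound gives $|N^*|_p\le C_p$.

The time $T_L$ of pass $L$ is at most $C(L+N^*+\sum_{l\le L}\Gamma_l)^C$. Thus $|T_L|_p\le C_pL^C$, and by (12),

$$\Big|\sum_LT_L\Big|_p\le\sum_L|T_L|_{2p}\,P(\text{pass }L\text{ is run})^{1/(2p)}\le C_p.$$

Finally, in pass $L_n$ the answers of M1 are exact whenever its claims are true. By Lemmas 1, 4 and 5(iii), step 4.5 is reached with probability at most $Ce^{-cL_n^2}$. Its time has $2p$-norm at most $C_pn^C$, so its contribution is bounded as well. ∎

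## 6. THE LIMIT DISTRIBUTION AND THE STAR DISCREPANCY

It remains to verify (A)–(C). Two facts serve in both cases.

First, let $x^*$ be a limit of points at which $|Z|$ approaches $K_n$. For one choice of sign, $\kappa(t)\ge K_n\pm(t-\xi)\phi(x^*)$ for all $t$. Hence, almost surely,

$$|\kappa'(\xi)|=|\phi(x^*)|.\tag{13}$$

Second, let $\omega(\eta)$ be the supremum of $|Z(y)-Z(x)|$ over $x\le y$ with $F(y)-F(x)\le\eta$. Applying (4) with $2^{-L}$ comparable to $\eta$ gives $E\omega(\eta)\le C\eta^{2/5}$ for $1/n\le\eta\le1$. Therefore

$$P(\omega(\gamma^5)>\gamma)\le C\gamma,\qquad 0<\gamma\le1,\quad\gamma^5\ge1/n.\tag{14}$$

**Proof of part (b).** Attach independent uniform $(-1,1)$ variates $\zeta_Q$ to the cells of $\Pi_{L_0}$. Let $h$ be the resulting step function, centered and divided by its standard deviation $\varsigma$ under $\mu$. Almost surely $0<\varsigma\le1$.

Put $\xi=\sum_Qh(Q)Z(Q)$. Given $\zeta$, this is standard normal, and $\operatorname{Cov}(Z(x),\xi)=\phi(x)$. So $|\phi|\le1$, and $\xi$ is independent of $\mathcal S=\sigma(\zeta,Z-\xi\phi)$. This gives (A) and (B).

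For (C), write

$$\varsigma\phi(x)=\sum_Q\zeta_Q\big(\mu(Q\cap A_x)-\mu(Q)F(x)\big).\tag{15}$$

For every $x$, some cell of mass at least $c$ lies, up to its boundary, entirely inside or entirely outside $A_x$. Indeed, if some $x_i\le1-2^{-L_0}$, the last slab in direction $i$ lies outside $A_x$ and has mass $2^{-L_0}$. Otherwise $A_x$ contains $[0,1-2^{-L_0}]^d$, which has mass at least $1/2$. Thus some coefficient in (15) has absolute value at least $c\min(F(x),1-F(x))$.

Since $K_\infty\ge|Z(1/2,1,\ldots,1)|$, we have $P(K_\infty\le\gamma)\le C\gamma$. Also $Z(\mathbf0)=Z(\mathbf1)=0$. By (14), except with probability $C\gamma$, both $F(x^*)$ and $1-F(x^*)$ exceed $\gamma^5$. Choose $x^*$ as a function of $Z$, so that it is independent of $\zeta$. Then (15) gives $P(|\phi(x^*)|<\gamma^6)\le C\gamma$. With (13) this proves (C), and Lemma 6 applies. ∎

**Proof of part (c).** Let $n$ be finite. Write the copula as $x_1F_0(x')$, where $x'=(x_2,\ldots,x_d)$. Put

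$$\Delta(s)=2\min(s,1-s),\qquad\psi_\tau(s)=s+(\tau-\tfrac12)\Delta(s).$$

Draw $\tau$ uniformly from $[1/4,3/4]$, and apply $\psi_\tau^{-1}$ to the first coordinate of each observation. This leaves $K_n$ unchanged. Given $\tau$, the new observations are independent with distribution function $F(x)=\psi_\tau(x_1)F_0(x')$. Its marginal densities are at most $3/2$, and (ii) and (iii) remain available. We run M4 for this distribution.

Let $\mathcal S$ be generated by the new sample, and take $\xi=\sqrt n\,\tau$ and $\phi(x)=-\Delta(x_1)F_0(x')$. The corresponding $h$ takes the values $-1/\tau$ and $1/(1-\tau)$, so $|h|\le4$. We have

$$\kappa(t)=\sqrt n\,\sup_x|F_n(x)-\psi_{t/\sqrt n}(x_1)F_0(x')|.$$

This is $\mathcal S$-measurable. For $0\le t\le\sqrt n$, the subtracted function is nondecreasing in $x$, so $\kappa$ is there a maximum of $2(n+1)^d$ affine functions. This gives (A).

Let $k$ be the number of new observations with first coordinate at most $1/2$. By Bayes' formula, the density of $\tau$ given $\mathcal S$ is proportional to $\tau^k(1-\tau)^{n-k}$ on $[1/4,3/4]$, and so is unimodal. By Stirling's formula,

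$$E\sup g\le\frac2{\sqrt n}\sum_{k=0}^n\max_{0\le v\le1}\binom nkv^k(1-v)^{n-k}\le C.$$

This gives (B).

For (C), put $K'=\sup_{x'}|Z(1,x')|$. Since $|\phi(x)|\ge\min(F(x),F(1,x')-F(x))$, the inequality $|\phi(x^*)|<\gamma^5$ implies $K_n\le K'+\omega(\gamma^5)$. By (13) and (14), it suffices to prove

$$P(K_n\le K'+\gamma)\le C\gamma^{1/7},\qquad n^{-1/5}\le\gamma\le1.\tag{16}$$

For this we return to the original coordinates. If $d=1$, then $K'=0$ and $K_n\ge|Z(1/2)|$, so (16) follows from the Berry–Esseen bound.

Let $d\ge2$ and $\rho=\gamma^{1/7}$. Choose $x'$, as a function of the last $d-1$ coordinates of the sample, with $|Z(1,x')|\ge K'-\gamma$. Let $N'=N(A_{(1,x')})$. By the Berry–Esseen bound, $EK'\le C$ and (14), except with probability $C\rho$ we have $2\rho<K'\le1/\rho$ and $\omega(\rho^5)\le\rho$. These imply $F_0(x')>\rho^5$, and hence

$$K'\le1/\rho,\qquad N'\ge n\rho^5-\sqrt n/\rho\ge n\rho^5/2.\tag{17}$$

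Condition on the last $d-1$ coordinates, and suppose that (17) holds. By independence of the first coordinate,

$$Z(1-s,x')=(1-s)Z(1,x')+\sqrt{N'/n}\;\mathbb U(1-s),$$

where $\mathbb U$ is the uniform empirical process of $N'$ points. If $K_n\le K'+\gamma$, then, with the sign of $Z(1,x')$,

$$\pm\mathbb U(1-s)\le3\gamma\rho^{-5/2}+2\rho^{-7/2}s,\qquad0\le s\le1.\tag{18}$$

By Komlós, Major and Tusnády (1975), $\mathbb U$ can be coupled with a Brownian bridge $B$ so that

$$P\big(\sqrt{N'}\sup|\mathbb U-B|>C\log N'+v\big)\le Ce^{-cv},\qquad v>0.$$

In particular, the distance exceeds $N'^{-1/4}$ with probability at most $CN'^{-1/4}$, and $N'^{-1/4}\le2\gamma\rho^{-5/4}$. By Doob (1949), for $a,b>0$ the bridge stays below the line $a+bs$ with probability $1-e^{-2a(a+b)}$.

Take $a=5\gamma\rho^{-5/2}$ and $b=2\rho^{-7/2}$. Then (18) has conditional probability at most $C\gamma\rho^{-6}=C\rho$. This proves (16), and Lemma 6 applies. ∎

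**Related statistics.** For uniform $\mu$, $K_n/\sqrt n$ is the star discrepancy of $n$ random points. Assumptions (ii) and (iii) are then immediate, and part (c) applies.

The supremum of $|Z(Q)|$ over all axis-parallel boxes is the multivariate form of Kuiper's statistic. It equals the Kolmogorov–Smirnov statistic of the singular $2d$-dimensional copula of $(X,\mathbf1-X)$, where $X$ has law $\mu$. Parts (a) and (b) therefore hold for it too.

**Remark.** The constants are large. The proof of (a) gives an exponent of order $d^3$, and no claim is made about speed at ordinary sample sizes. We do not know whether the logarithmic factor in (a) can be removed for every copula.
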